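\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\dirac}{\boldsymbol\delta}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Existence and non-existence of equilibria\\ in multi-period Kyle games with general noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"uhn and Lorenz proved that finite Kyle games of insider trading have a sequential equilibrium, and that the continuous state game has an equilibrium if there is a single trading round. We study games with several rounds and non-discrete order flows, without public randomisation.

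First, for a finite information flow of the insider and compact sets of order sizes, we prove that a sequential Kyle equilibrium exists in each of three cases: (A) the order sets are finite and the noise laws are arbitrary; (B) the noise is analytic and long-tailed, and before the last round the insider's estimate of the value never equals the prior mean; (C) the noise is analytic, for instance Gaussian, and there is a positive quadratic trading fee. A Kyle equilibrium still exists if in the last round the information is arbitrary and the noise is only absolutely continuous.

Second, we show that the extension to general information flows is false. We construct a two-period game with countably many first-round signals that has no equilibrium, even in mixed strategies. It has intervals of order sizes and absolutely continuous noise, both of which differ between the two rounds.
\end{abstract}

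\section{Introduction}

In this paper, we ask when the multi-period model of Kyle (1985) has an equilibrium outside the linear Gaussian setting. An insider receives information about the value of an asset and trades on it over several rounds. Her orders are added to random noise orders, and a market maker who sees only the sums quotes conditional expectations of the value.

Much is known in continuous time, starting with Back (1992), and for a single round, where Monteiro and Tourky (2026) prove uniqueness in the Gaussian model. The work closest to ours is K\"uhn and Lorenz (2023). Their Theorem~2.16 gives a sequential equilibrium in the sense of Kreps and Wilson (1982) when the information flow, the order set and the support of the noise are all finite. Their Theorem~4.4 gives an equilibrium for an interval of orders and absolutely continuous noise, for one round only, and they explain why its proof breaks down with two rounds. For a binary value, Sonntag (2027) reports exact equilibria for one auction and for two auctions with a first-auction position limit, and leaves longer horizons open.

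The difficulty is that a non-discrete order flow is observed by both sides, so later play can oscillate with it. Limits of approximate equilibria then involve lotteries over continuation equilibria, and the game contains no device to perform them. For games with observed actions, Harris, Reny and Robson (1995) show that equilibria may fail to exist without such a device; He and Sun (2020) replace it by atomless moves of nature. For imperfect information, Myerson and Reny (2020) use finitely additive limits. Greinecker, Meier and Podczeck (2026) obtain sequential equilibria if each signal has a density given the entire past, which rules out an atomless signal seen by two players.

Our first main result (Theorem~\ref{thm:main}) gives a sequential Kyle equilibrium for any number of rounds and a finite information flow. For finite order sets, it removes every assumption on the noise from Theorem~2.16 of K\"uhn and Lorenz. For a continuum of orders, it requires analytic noise, together with either a positive fee, or a long tail and a generic condition on the values. Any compactly supported noise becomes analytic and long-tailed if an independent Student variable of arbitrarily small scale is added.

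The proof borrows several ideas. We convexify continuation payoffs as in Simon and Zame (1990), and undo this with Lyapunov's theorem as in Abreu, Pearce and Stacchetti (1990) and He and Sun (2020). Beliefs are the conditional probability systems of Myerson (1986). With a continuum of orders there are infinitely many incentive constraints, so Lyapunov's theorem does not apply directly. Analyticity makes the set of optimal orders finite, an argument familiar from Smith (1971), and we then preserve all constraints by matching finitely many derivatives.

In Section~\ref{sec:last}, we allow arbitrary information and absolutely continuous noise in the last round (Theorem~\ref{thm:last}). This contains Theorem~4.4 of K\"uhn and Lorenz.

Our second main result (Theorem~\ref{thm:counter} in Section~\ref{sec:counter}) is a two-period game with intervals of orders and absolutely continuous noise that has no equilibrium. The first-round noise can be Gaussian or Cauchy. With Cauchy noise, the only hypothesis of Theorem~\ref{thm:last} that fails is that the first signal takes finitely many values; it takes countably many. The underlying phenomenon, the failure of purification under infinitely many constraints, is known from Khan, Rath and Sun (1999). Remark~\ref{rem:open} lists cases that our results do not decide.

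\section{The Kyle game with general noise}\label{sec:model}

\subsection{Kyle equilibrium}

There are $T\in\mathbb N$ rounds. The true value $V$ is a $[0,1]$-valued random variable. Before round $t$, the insider observes a signal $\theta_t$, her \emph{type}, with values in a standard Borel space $\Theta_t$. We assume that $\theta_{t-1}$ is a measurable function of $\theta_t$. The noise orders $Z_t$ have laws $\zeta_t$ on $\R$ and are independent of each other and of $(V,\theta_T)$.

A \emph{behaviour strategy} $\xi$ draws the order $X_t$ from a Borel kernel that depends on $\theta_t$ and $(X_s,Z_s)_{s<t}$. The order lies in a non-empty compact set $E_t\subseteq\R$. The order flow is $Y_t=X_t+Z_t$, and a \emph{pricing system} $S$ consists of Borel functions $S_t:\R^t\to[0,1]$. The insider's expected profit is
\begin{equation}\label{eq:profit}
\E\sum_{t=1}^T\Big(X_t\big(V-S_t(Y_1,\dots,Y_t)\big)-cX_t^2\Big),
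\end{equation}
where $c\ge0$ is a fee. K\"uhn and Lorenz have $c=0$.

\begin{definition}[Kyle equilibrium]
A pair $(\xi,S)$ is a \emph{Kyle equilibrium} if $\xi$ maximises \eqref{eq:profit} given $S$ and, under $\xi$, we have $S_t(Y_1,\dots,Y_t)=\E[V\mid Y_1,\dots,Y_t]$ a.s.\ for all $t$.
\end{definition}

\begin{definition}[Analytic noise]
A law on $\R$ is \emph{analytic} if it has a strictly positive smooth density $\gamma$ with $\|\gamma^{(k)}\|_{L^1}\le C^{k+1}k!$ for some $C$ and all $k\ge0$. It is \emph{long-tailed} if $\gamma(y-x)/\gamma(y)\to1$ as $y\to+\infty$, uniformly for $x$ in compact sets.
\end{definition}

Normal and Student laws, including the Cauchy law, are analytic by Cauchy's estimates, and Student laws are long-tailed. Both properties are preserved under convolution with a compactly supported law. For an analytic law and bounded Borel $f$, put
\begin{equation}\label{eq:Gamma}
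\Gamma f(x):=\int f(y)\gamma(y-x)\,dy,\qquad\text{so that}\qquad |(\Gamma f)^{(k)}|\le\|f\|_\infty\|\gamma^{(k)}\|_{L^1}.
\end{equation}
Thus $\Gamma f$ is real analytic on $\R$. So is the convolution of $\gamma$ with a finite signed measure, since $\|\gamma^{(k)}\|_\infty\le\|\gamma^{(k+1)}\|_{L^1}$.

We write the law of $x+Z_t$ as $g_t(x,y)\rho_t(dy)$ with a reference probability $\rho_t$. If $E_t$ is finite, $\rho_t$ is the average of these laws over $x\in E_t$, and we choose densities with $\sum_xg_t(x,y)=|E_t|$ for every $y$. If $\zeta_t$ has a Lebesgue density $\gamma_t$, we can instead take the standard normal law for $\rho_t$, and for $g_t(x,y)$ the quotient of $\gamma_t(y-x)$ and the normal density. In both cases $x\mapsto g_t(x,\cdot)\in L^1(\rho_t)$ is continuous.

``Almost every history $h\in\R^t$'' refers to $\rho_1\otimes\dots\otimes\rho_t$. A null set of histories has probability zero under \emph{every} strategy.

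\subsection{Sequential Kyle equilibrium}

In the rest of this section the information flow is \emph{finite}: each $\Theta_t$ is finite, and its points have positive probability. We put $v_i:=\E[V\mid\theta_t=i]$ for $i\in\Theta_t$. A \emph{system of beliefs} $\mu$ consists of Borel maps $\mu_t:\R^t\to\cP(\Theta_t)$ and induces the prices $S^\mu_t:=\sum_i\mu_t(i)v_i$.

A strategy is \emph{public} if its kernels $\xi_t(i,h)$ depend only on the type $i$ and the history $h=(y_1,\dots,y_{t-1})$. It is \emph{completely mixed} if each $\xi_t(i,h)$ has support $E_t$. For such a strategy, Bayes' rule with the densities $g_t$ determines the beliefs at all histories in the games considered below.

\begin{definition}[Sequential Kyle equilibrium]\label{def:seq}
A \emph{sequential Kyle equilibrium} consists of a public strategy $\xi$ and a system of beliefs $\mu$ with the following properties.
\begin{enumerate}[(i)]
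\item For all $t$, all $i\in\Theta_t$ and almost every $h\in\R^{t-1}$, the strategy $\xi$ maximises the expected profit from $(i,h)$ onwards, given $S^\mu$, among all behaviour strategies.
\item There are completely mixed public strategies $\xi^n$ with Bayesian beliefs $\mu^n$ such that, for all $t$ and $i$ and at almost every history, $\xi^n_t(i,\cdot)\to\xi_t(i,\cdot)$ in total variation and $\mu_t^n\to\mu_t$.
\end{enumerate}
\end{definition}

By (ii), $\mu$ obeys Bayes' rule almost surely under $\xi$, so $(\xi,S^\mu)$ is a Kyle equilibrium. In a finite game every possible history has positive reference measure, and we obtain a sequential Kyle equilibrium in the sense of K\"uhn and Lorenz.

\begin{theorem}\label{thm:main}
A Kyle game with a finite information flow has a sequential Kyle equilibrium in each of the following cases.
\begin{enumerate}[(A)]
\item All $E_t$ are finite. The laws $\zeta_t$ are arbitrary.
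\item All $\zeta_t$ are analytic and long-tailed, and $v_i\ne\E V$ for all $i\in\Theta_t$, $t<T$.
\item All $\zeta_t$ are analytic, and $c>0$.
\end{enumerate}
\end{theorem}

Cases (A) and (B) include $c=0$. If $\Theta_1$ has at least two points, the last condition in (B) excludes only finitely many hyperplanes of vectors $(v_i)_{i\in\Theta_T}$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Beliefs and plans.}
For a finite set $F$, let $D(F)$ be the set of strictly positive probability vectors. We identify $p\in D(F)$ with $(p_i/(p_i+p_j))_{i,j}\in[0,1]^{F\times F}$ and denote the closure of $D(F)$ by $K(F)$. This compact set is the space of conditional probability systems.

Convergence in $K(F)$ means that all ratios $p_j/p_i$ converge in $[0,\infty]$. Hence, for non-empty $F_0\subseteq F$, the map $p\mapsto p(\cdot\mid F_0)$ extends continuously to $K(F)$. If $M$ is a nonnegative matrix without zero rows, then the map sending $p$ to the normalisation of $Mp$ also extends continuously to a map $K(F)\to K(F')$. Indeed, $(Mp)_i/((Mp)_i+(Mp)_j)$ can be computed from $p(\cdot\mid F_0)$, where $F_0$ is the union of the supports of the two rows, and the denominator is then bounded away from zero.

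\begin{lemma}\label{lem:lift}
Let $\Theta$ and $E$ be finite, let $\lambda\in K(\Theta\times E)$ have marginal $\kappa\in K(\Theta)$, and let $p^n\in D(\Theta)$ converge to $\kappa$. Then there are $\xi^n\in D(E)^\Theta$, depending in a Borel way on $(\lambda,p^n)$, such that $(p^n_i\xi^n_i(x))_{i,x}\to\lambda$.
\end{lemma}

\begin{proof}
Partition $F:=\Theta\times E$ into levels: $F_1$ is the support of $\lambda(\cdot\mid F)$, $F_2$ is the support of $\lambda(\cdot\mid F\setminus F_1)$, and so on. For $f\in F_l$ let $b_f:=\lambda(f\mid F_l)>0$. Let $l(i)$ be the first level that meets $\{i\}\times E$, and let $a_i$ be the sum of the $b_f$ over this intersection. Since $p^n\to\kappa$, the ratio $p^n_j/p^n_i$ tends to $a_j/a_i$ if $l(j)=l(i)$, and to $0$ if $l(j)>l(i)$.

For a level of the form $l(i)$, put $e_l^n:=p_i^n/a_i$ with the first such $i$. Level $1$ is of this form. Interpolate geometrically between consecutive such levels, and put $e^n_{l+1}:=e^n_l/n$ after the last one. Then $e^n_{l+1}/e^n_l\to0$ for all $l$. So the vectors $r^n_f:=b_fe^n_l$, $f\in F_l$, converge to $\lambda$ after normalisation, and $\sum_xr^n_{i,x}/p_i^n\to1$. Take $\xi_i^n(x):=r^n_{i,x}/\sum_{x'}r^n_{i,x'}$. This is Borel because there are only finitely many ordered partitions of $F$.
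\end{proof}

Write $K_t:=K(\Theta_t)$. The compact metrisable space of \emph{plans} for round $t$ is
\[
\Lambda_t:=K(\Theta_t\times E_t)\ \text{ in case (A)},\qquad
\Lambda_t:=K_t\times\cP(E_t)^{\Theta_t}\ \text{ in cases (B), (C)}.
\]
A prior $p\in D(\Theta_t)$ and order distributions $\xi=(\xi_i)_i$ with full support define a plan $p\otimes\xi$. Its posterior after the order flow $y$ is proportional to $p_i\int g_t(x,y)\xi_i(dx)$.

The prior, the order distributions and the posterior extend to continuous functions of $\lambda\in\Lambda_t$, which we denote by $\kappa^\lambda\in K_t$, $\xi^\lambda$ and $\kappa^{\lambda,y}\in K_t$. In case (A) this follows from the remarks on $K(F)$. In the other cases it holds because $g_t(\cdot,y)$ is continuous and strictly positive. The posterior is Borel in $y$.

Let $Q_t(i,j):=\PP(\theta_{t+1}=j\mid\theta_t=i)$. This matrix acts continuously on beliefs by $\kappa\mapsto\kappa Q_t\in K_{t+1}$, and on payoff vectors by $u\mapsto Q_tu$. The price at the belief $\kappa\in K_t$ is $m(\kappa):=\sum_i\kappa(i\mid\Theta_t)v_i$. We have $m(\kappa Q_t)=m(\kappa)$.

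\paragraph{Convexified continuation values.}
Let $M_t:=\sum_{s>t}\max_{x\in E_s}(|x|+cx^2)$. Let $L_t$ be the set of functions $w:\R\to[-M_t,M_t]^{\Theta_t}$ in $L^2(\rho_t)$, with the weak topology. It is convex, compact and metrisable. Convergence in $L_t$ implies convergence of integrals against every element of $L^1(\rho_t)$, and pointwise convergence on the countable set $A_t$ of atoms of $\rho_t$. Put
\[
\varphi_i(x;\lambda,w):=\int\Big(x\big(v_i-m(\kappa^{\lambda,y})\big)+w_i(y)\Big)g_t(x,y)\,\rho_t(dy)-cx^2 .
\]
This is continuous in $(\lambda,w)$ for fixed $x$, and equicontinuous in $x$. Therefore
\begin{equation}\label{eq:cont}
(\lambda,w)\mapsto\varphi_i(\cdot\,;\lambda,w)\in C(E_t)\quad\text{is continuous on }\Lambda_t\times L_t .
\end{equation}

We define correspondences $\cW_t,\cV_t:K_t\rightrightarrows\R^{\Theta_t}$ backwards in time. Let $\cW_T(\kappa):=\{0\}$ and $\cW_t(\kappa):=Q_t\cV_{t+1}(\kappa Q_t)$ for $t<T$. A \emph{solution of round $t$} is a triple $(\lambda,w,u)\in\Lambda_t\times L_t\times\R^{\Theta_t}$ such that
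\begin{enumerate}[(S1)]
\item $u_i=\max_{x\in E_t}\varphi_i(x;\lambda,w)=\int\varphi_i(x;\lambda,w)\,\xi_i^\lambda(dx)$ for all $i$;
\item $w(y)\in\conv\cW_t(\kappa^{\lambda,y})$ for almost every $y\notin A_t$;
\item $w(y)\in\cW_t(\kappa^{\lambda,y})$ for all $y\in A_t$.
\end{enumerate}
Let $\cV_t(\kappa)$ be the set of vectors $u$ that occur in solutions with $\kappa^\lambda=\kappa$. A solution is \emph{exact} if (S2) holds without the convex hull.

\begin{lemma}\label{lem:relaxed}
Every $\cV_t$ has a compact graph and non-empty values.
\end{lemma}

\begin{proof}
By backward induction, we may assume that $\cW_s$ has both properties for all $s\ge t$.

\emph{Step 1.} We show that the set of solutions is closed, hence compact. Conditions (S1) and (S3) pass to limits by \eqref{eq:cont} and by convergence at atoms. Let $(\lambda^n,w^n)\to(\lambda,w)$ satisfy (S2). By Mazur's lemma, forward convex combinations of the $w^n$ converge to $w$ almost everywhere. By upper hemicontinuity, for almost every $y$, the points $w^n(y)$ eventually lie in any given closed $\eps$-neighbourhood of the compact set $\conv\cW_t(\kappa^{\lambda,y})$. This neighbourhood is convex, so (S2) holds in the limit.

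\emph{Step 2.} No convexification is allowed at atoms, so we treat all sequences of atoms in one fixed point problem. Consider the countably many sequences $h\in A_t\times\dots\times A_{s-1}$, $t\le s\le T$, including the empty one. To each of them attach a variable $(\xi^h,w^h)\in\cP(E_s)^{\Theta_s}\times L_s$.

Fix $p\in D(\Theta_t)$, $\eps\in(0,1)$, and laws $\bar\xi_s$ with support $E_s$. Starting from $p^\emptyset:=p$, define
\[
\lambda^h:=p^h\otimes\big((1-\eps)\xi^h+\eps\bar\xi_s\big),\qquad
p^{(h,y)}:=\kappa^{\lambda^h,y}Q_s,\qquad
u_i^h:=\max_{E_s}\varphi_i(\cdot\,;\lambda^h,w^h).
\]
These are continuous functions of the variables, and $|u_i^h|\le M_{s-1}$. We map $(\xi^h,w^h)_h$ to the set of all $(\tilde\xi^h,\tilde w^h)_h$ such that
\begin{itemize}
\item $\tilde\xi^h_i$ is concentrated on the maximisers of $\varphi_i(\cdot\,;\lambda^h,w^h)$;
\item $(\lambda^h,\tilde w^h)$ satisfies (S2);
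\item $\tilde w^h(y)=Q_su^{(h,y)}$ for $y\in A_s$, if $s<T$.
\end{itemize}
This set is convex, and it is non-empty by measurable selection. The graph is closed by the arguments of Step~1. The Kakutani--Fan--Glicksberg theorem gives a fixed point.

\emph{Step 3.} Given $\kappa\in K_t$, let $p\to\kappa$ and $\eps\to0$. Along a subsequence, the quantities $(\lambda^h,\xi^h,w^h,u^h)$ of the fixed points converge for every $h$. The limits satisfy $\xi^{\lambda^h}=\xi^h$, (S1) and (S2). For $y\in A_s$ and $s<T$, the plan $\lambda^{(h,y)}$ has the prior $\kappa^{\lambda^h,y}Q_s$, and $w^h(y)=Q_su^{(h,y)}$. Backward induction on the length of $h$ now gives (S3). Hence $u^\emptyset\in\cV_t(\kappa)$.
\end{proof}

\paragraph{Removing the convexification.}
Let $N:=\{v_i:i\in\Theta_t,\ t<T\}$ in case (B), and $N:=\emptyset$ otherwise.

\begin{lemma}\label{lem:exact}
Let $(\lambda,w,u)$ be a solution of round $t$ with $m(\kappa^\lambda)\notin N$. Then $(\lambda,w',u)$ is an exact solution for some $w'$. Moreover, $m(\kappa^{\lambda,y})\notin N$ for almost every $y$.
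\end{lemma}

\begin{proof}
In case (A), apply Lemma~\ref{lem:bang} on $\R\setminus A_t$ with the finitely many functions $g_t(x,\cdot)$, and keep $w$ on $A_t$. No $\varphi_i(x)$ changes. From now on we are in case (B) or (C), and we write $\gamma$ for the density of $\zeta_t$.

\emph{Step 1.} With $\kappa_i:=\kappa^\lambda(i\mid\Theta_t)$ and $f_i:=\gamma*\xi^\lambda_i$, the price is
\[
s(y):=m(\kappa^{\lambda,y})=\frac{\sum_i\kappa_iv_if_i(y)}{\sum_i\kappa_if_i(y)}.
\]
This function is analytic, and its mean under the density $\sum_i\kappa_if_i$ is $m(\kappa^\lambda)\notin N$. So it takes each value in $N$ at most countably often, which proves the last assertion. All solutions of round $T$ are exact, so let $t<T$.

\emph{Step 2.} The function $\varphi_i(x)=x(v_i-\Gamma s(x))+\Gamma w_i(x)-cx^2$ is analytic on all of $\R$. We claim that it is not constant. If $c>0$, it tends to $-\infty$. If $c=0$, we are in case (B). The long tail gives $f_i(y)/\gamma(y)\to1$, hence $s(y)\to m(\kappa^\lambda)$, as $y\to\infty$. By dominated convergence, $\varphi_i(x)/x\to v_i-m(\kappa^\lambda)\neq0$ as $x\to\infty$.

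Consequently, the set $O_i$ of maximisers of $\varphi_i$ in $E_t$ is finite, and $u_i-\varphi_i$ has a zero of finite order at each of them. By compactness, there are $k\in\mathbb N$ and $\delta>0$ such that
\begin{equation}\label{eq:gap}
u_i-\varphi_i(x)\ge\delta\dist(x,O_i)^k\qquad\text{for all }x\in E_t,\ i\in\Theta_t.
\end{equation}

\emph{Step 3.} Choose $\eta>0$ with $2M_t\eta\|\gamma^{(k+1)}\|_{L^1}\le\delta$. Let $G$ be a finite $\eta$-net of $\conv E_t$ that contains all $O_i$. Apply Lemma~\ref{lem:bang} with the functions $\partial_x^lg_t(x,\cdot)$, $x\in G$, $0\le l\le k$. We obtain a selection $w'(y)\in\cW_t(\kappa^{\lambda,y})$ such that $\Delta_i:=\Gamma(w'_i-w_i)$ and its first $k$ derivatives vanish on $G$.

By \eqref{eq:Gamma} and the choice of $\eta$, we have $|\Delta_i^{(k)}|\le\delta$ on $\conv E_t$. Taylor's formula at the nearest point of $O_i$ gives $|\Delta_i(x)|\le\delta\dist(x,O_i)^k$. By \eqref{eq:gap}, $\varphi_i+\Delta_i\le u_i$ on $E_t$, with equality on $O_i$. Since $\xi_i^\lambda(O_i)=1$, condition (S1) holds for $w'$.
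\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1 (Construction).} We construct Borel maps $\kappa_t,u_t$ on $\R^{t-1}$ with
\begin{equation}\label{eq:ind}
u_t(h)\in\cV_t(\kappa_t(h))\quad\text{and}\quad m(\kappa_t(h))\notin N\qquad\text{for almost every }h .
\end{equation}
Let $\kappa_1$ be the law of $\theta_1$, and take any $u_1\in\cV_1(\kappa_1)$.

Suppose that \eqref{eq:ind} holds for $t$. The exact solutions form a closed subset of the Polish space $\Lambda_t\times L^1(\rho_t;\R^{\Theta_t})\times\R^{\Theta_t}$, where $L^1$ now carries its norm. By Lemma~\ref{lem:exact}, their image under $(\lambda,w,u)\mapsto(\kappa^\lambda,u)$ contains $(\kappa_t(h),u_t(h))$ for almost every $h$. Lemma~\ref{lem:select} gives Borel maps $\lambda_t,w_t$ such that $(\lambda_t(h),w_t(h),u_t(h))$ is an exact solution with prior $\kappa_t(h)$ for almost every $h$. Take a jointly Borel version $w_t(h,y)$ and define
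\[
\xi_t(i,h):=\xi_i^{\lambda_t(h)},\qquad
\mu_t(h,y):=\kappa^{\lambda_t(h),y}(\cdot\mid\Theta_t).
\]
If $t<T$, put $\kappa_{t+1}(h,y):=\kappa^{\lambda_t(h),y}Q_t$. By exactness and Lemma~\ref{lem:select}, there is a Borel map $u_{t+1}$ with $u_{t+1}\in\cV_{t+1}(\kappa_{t+1})$ and $Q_tu_{t+1}=w_t$ almost everywhere. The last assertion of Lemma~\ref{lem:exact} completes \eqref{eq:ind} for $t+1$. We put $u_{T+1}:=0$.

\emph{Step 2 (Optimality).} By Fubini's theorem, for almost every $h\in\R^{t-1}$ the relations of Step~1 hold at $h$ and at almost all of its continuations. They therefore hold almost surely under any behaviour strategy started at $(i,h)$.

Suppose that in round $s\ge t$, with type $j$ and history $h'$, the insider orders $x$. Given all her information, the expectation of her profit in that round plus the $\theta_{s+1}$-component of $u_{s+1}(h',Y_s)$ equals $\varphi_j(x;\lambda_s(h'),w_s(h'))$. By (S1), this is at most $u_s(h')_j$, with equality almost surely under $\xi$. Summing over $s$ shows that every strategy earns at most $u_t(h)_i$, and that $\xi$ earns this amount.

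\emph{Step 3 (Consistency).} In cases (B) and (C) all densities are strictly positive, so $\mu$ is obtained from $\xi$ by Bayes' rule at almost every history. The strategies $\xi_t^n:=(1-\frac1n)\xi_t+\frac1n\bar\xi_t$ then satisfy Definition~\ref{def:seq}(ii).

In case (A) we proceed by induction. Suppose that $\xi^n_1,\dots,\xi^n_{t-1}$ have been chosen so that the Bayesian law $p^n_t(h)$ of $\theta_t$ converges to $\kappa_t(h)$ in $K_t$ for almost every $h$. This is trivial for $t=1$. Lemma~\ref{lem:lift} gives completely mixed Borel kernels with $p_t^n(h)\otimes\xi^n_t(\cdot,h)\to\lambda_t(h)$. By continuity on $\Lambda_t$, we get $\xi_t^n\to\xi_t$, $\mu_t^n\to\mu_t$ and $p^n_{t+1}\to\kappa_{t+1}$ almost everywhere.
\end{proof}

\section{Arbitrary information in the last round}\label{sec:last}

\begin{theorem}\label{thm:last}
Suppose that $\Theta_1,\dots,\Theta_{T-1}$ are finite and that one of the conditions (A), (B), (C) holds for the rounds $t<T$. Let $\Theta_T$ be arbitrary, and let $\zeta_T$ be absolutely continuous or $E_T$ be finite. Then there is a Kyle equilibrium.
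\end{theorem}

\begin{proof}
If $T=1$, let $\theta_0$ be constant. For $i\in\Theta_{T-1}$, let $\nu_i$ be the law of $\hat V:=\E[V\mid\theta_T]$ given $\theta_{T-1}=i$. We describe the last round by two variables. The first is a family $\sigma$ of laws $\sigma_i\in\cP([0,1]\times E_T)$ with first marginals $\nu_i$. The second is a $[0,1]$-valued price function $s\in L^2(\rho_T)$. Both range over convex, compact, metrisable sets in the weak topologies.

Put $U(v,x;s):=x\big(v-\int s(y)g_T(x,y)\rho_T(dy)\big)-cx^2$. For $\kappa\in K_{T-1}$, consider the conditions
\begin{gather}
\int U(v,x;s)\,\sigma_i(dv,dx)=u_i(s):=\int\max_{x\in E_T}U(v,x;s)\,\nu_i(dv)\quad\text{for all }i,\label{eq:F1}\\
\sum_i\kappa(i\mid\Theta_{T-1})\iint\big(v-s(y)\big)f(y)g_T(x,y)\,\rho_T(dy)\,\sigma_i(dv,dx)=0,\label{eq:F2}
\end{gather}
the latter for all bounded Borel $f$. As in \eqref{eq:cont}, weak convergence of $s$ implies that the integrals over $y$ converge uniformly in $(v,x)$. So $u(s)$ is continuous, and both conditions are closed in $(\kappa,\sigma,s)$.

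Given $s$, the solutions $\sigma$ of \eqref{eq:F1} form a non-empty convex set. Given $(\kappa,\sigma)$, so do the solutions $s$ of \eqref{eq:F2}, which are the versions of a conditional expectation. Let $\cW_{T-1}(\kappa)$ be the set of vectors $u(s)$ for which some $\sigma$ satisfies both conditions. Its graph is compact, and its values are non-empty by the Kakutani--Fan--Glicksberg theorem.

We run the recursion of Subsection~\ref{sec:proof} for $t<T$, starting from this $\cW_{T-1}$. The proof of Lemma~\ref{lem:relaxed} changes only for the sequences $(h,y)$ with $y\in A_{T-1}$. Such a sequence now carries a variable $(\sigma,s)$. It is mapped to the product of the two convex solution sets above, with $\kappa=\kappa^{\lambda^h,y}$, and $u(s)$ replaces $Q_{T-1}u^{(h,y)}$. The properties just listed are those used in Steps~2 and~3 of that proof. Lemma~\ref{lem:exact} is unchanged.

The construction in the proof of Theorem~\ref{thm:main} gives strategies and rational prices for $t<T$. For almost every $h\in\R^{T-1}$, Lemma~\ref{lem:select} then gives a Borel choice of $(\sigma(h),s(h))$ that solves \eqref{eq:F1} and \eqref{eq:F2} at the current posterior, with $u(s(h))=w_{T-1}(h)$. (For $T=1$, take any solution.) Put $S_T(h,\cdot):=s(h)$, and let the insider draw $X_T$ from the conditional law of $x$ given $v=\hat V$ under $\sigma_{\theta_{T-1}}(h)$, using jointly Borel versions.

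Given $\theta_{T-1}=i$ and the past orders, $\hat V$ has law $\nu_i$. Also, $\E[V\mid\theta_T,Y_1,\dots,Y_T]=\hat V$. Hence \eqref{eq:F2} says that $S_T$ is rational. By \eqref{eq:F1}, the optimality argument applies as before.
\end{proof}

\section{A continuous state game without equilibrium}\label{sec:counter}

\begin{theorem}\label{thm:counter}
Let $\gamma$ be the density of an analytic law whose Fourier transform has no zeros, for instance a normal or Cauchy density. There is a Kyle game with $T=2$ and $c=0$ that has no Kyle equilibrium and has the following properties.
\begin{enumerate}[(i)]
\item $E_1=[0,B]$ for some $B>0$, and $E_2=[0,2]$.
\item $\zeta_1$ has density $\gamma$ up to a change of scale, and $\zeta_2$ is absolutely continuous.
\item $\Theta_1$ is countable, $\E[V\mid\theta_1]\ne\E V$ everywhere, and $\theta_2=(\theta_1,V)$.
\end{enumerate}
\end{theorem}

The idea is as follows. Second-round profits jump when a certain linear statistic $\beta$ of the market maker's belief crosses zero. In the first round, infinitely many pairs of types react to this jump in a way that forces $\beta=0$ after every order flow. Their first-order conditions then require two different continuation payoffs to be constant, and no choice of second-round equilibria achieves this.

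\subsection{The second round}

Let $Z_2=Z'-R$ with independent $Z'$ and $R$. The variable $R$ has the density $\varrho(s)=20e^{-20s}/(1-e^{-20})$ on $[0,1)$. The variable $Z'$ is integer-valued, with $q_j:=\PP(Z'=j)$ given by
\[
q_j=0\ \ (j>0),\qquad q_0=\tfrac13,\qquad q_j=\tfrac13\,2^{j+1}\ \ (j\le-1).
\]
The density of $Z_2$ is $\gamma_2(j-s)=q_j\varrho(s)$. It has bounded variation.

Let $\eps,\delta>0$ be small, and put $\bar v:=1-\frac72\eps$ and $\eta:=\delta/32$. The value will be \emph{low}, $V\in\{0,\delta\}$, or \emph{high}, $V=\bar v+\eps u$ with $u\in[-2,\frac72]$. Let $\psi(u):=(u-1)^2(2-u)^2$ on $[1,2]$ and $\psi:=0$ elsewhere. Writing $\dirac_u$ for Dirac measures, define
\begin{align*}
\pi&:=\tfrac32u^{-4}1_{(1,2)}\,du+\tfrac1{32}(\dirac_{5/2}+\dirac_{7/2})+\tfrac14(\dirac_{-1}+\dirac_{-2}),\\
\chi&:=\psi''(u)1_{(1,2)}\,du+\dirac_{7/2}-\dirac_{5/2}+\dirac_{-2}-\dirac_{-1}.
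\end{align*}
Their total masses are $1$ and $0$, both have first moment $0$, and $|\chi|\le32\pi$. For $0<r<\frac52$ and a signed measure $\tau$, put $\Phi_\tau(r):=\int_{\{u>r\}}(2u-3r)\,d\tau$. Direct integration gives
\begin{equation}\label{eq:Phi}
\begin{gathered}
\int(u-r)^+d\chi=1+\psi(r),\qquad \Phi_\chi(r)=2+2\psi(r)+r\psi'(r)\ge1,\\
\Phi_\pi(r)=\tfrac32(1-r)^+-\tfrac3{16}(r-2)^+ .
\end{gathered}
\end{equation}

For $|\ell|\le1$, $|\alpha|\le2$ and $|\beta|\le1$, we define a law $\nu(\ell,\alpha,\beta)$ of $V$. On the high values, in the coordinate $u$, it equals $(\frac12+\eta\alpha)\pi+\eta\beta\chi$. It gives the mass $(2+\ell)/8-\alpha\bar v/32\in[\frac1{16},\frac7{16}]$ to $\delta$, and the remaining mass to $0$. For small $\delta$ this is a probability law with an atom at $1$. It is affine in $(\ell,\alpha,\beta)$, and
\begin{equation}\label{eq:mean}
\E[V\mid V\text{ high}]=\bar v,\qquad \E V=\bar v/2+\delta(2+\ell)/8 .
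\end{equation}

\begin{lemma}\label{lem:second}
For sufficiently small $\eps$ and $\delta$ there is $d\in\R$ with the following property. Consider any equilibrium of the single-period game with value law $\nu(\ell,\alpha,\beta)$, order set $[0,2]$ and noise $Z_2$. The maximal profit is $0$ at the low values. At the high value $\bar v+\eps u$ it is
\[
W(u)=\bar v+\eps u-a+\eps(u-r)^+
\]
for some $a\in\R$ and $r\in(0,\frac73]$. With $H:=\int W\,d\pi$, we have:
\begin{enumerate}[(i)]
\item If $\beta>0$, then $r>2$ and $H<d$. If $\beta<0$, then $r<1$ and $H>d$.
\item If $\alpha=\beta=0$, then $r\in[1,2]$, and the pair $(r,H)$ determines $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Denote the order, the order flow and the price function by $X$, $Y$ and $S$.

\emph{Step 1 (Low values do not trade).} For $y\le0$ and $x,x'\in[0,2]$ we have $\gamma_2(y-x)\ge c_0\gamma_2(y-x')>0$ with $c_0:=e^{-20}/4$. Hence $S\ge c_0\E V\ge c_0/3$ almost everywhere on $(-\infty,0]$. Every order leads to this half-line with probability at least $\frac13$. So, for $\delta<c_0/9$, every positive order makes a loss at a low value.

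\emph{Step 2 (High values order $1$ or $2$).} For $x=k-h$ with $k\in\{1,2\}$ and $h\in[0,1]$, the density of $x+Z_2$ at $j-s$ is
\[
q_{j-k}\,e^{20h}\varrho(s)\quad\text{if }s\ge h,\qquad\quad q_{j-k+1}\,e^{-20(1-h)}\varrho(s)\quad\text{if }s<h.
\]
For $j\le0$, its ratio to $q_j\varrho(s)$ is nondecreasing in $s$, because $q_{j-k+1}\le2q_{j-k}$. Let $\omega(y)$ be the posterior probability of a low value, with $\omega=0$ on $(0,\infty)$. By Step~1, $\omega(j-s)$ is nonincreasing in $s$. So is
\[
D(s):=\sum_{j\le0}q_{j-1}\omega(j-s)\in[0,1].
\]
For small $\delta$, its mean $\bar D:=\int D\varrho$ satisfies
\[
\bar D\ge\tfrac12\E[\omega(Y)\mid V\text{ low}]=\frac{\E[\omega(Y)^2]}{2\,\E[\omega(Y)]}\ge\tfrac12\PP(V\text{ low})\ge\tfrac15 .
\]
Put $\Pi(x):=x\int\omega(y)\gamma_2(y-x)\,dy$. For $j\le0$ we have $2q_{j-2}=q_{j-1}$ and $q_j\le2q_{j-1}$. Therefore $\Pi(1)=\Pi(2)=\bar D$ and, as $D$ is nonincreasing,
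\begin{equation}\label{eq:Pi}
\Pi(k-h)\le\Big(1-\frac hk\Big)\Big[\frac{1-e^{-20(1-h)}}{1-e^{-20}}\,\bar D+2e^{-20(1-h)}\int_0^hD\varrho\Big].
\end{equation}

If $h\le\frac12$, the bracket is at most $\bar D+h/100$, so $\Pi(k-h)\le\bar D-h/20$. If $h':=1-h<\frac12$, concavity gives
\[
1-e^{-20h'}\ge0.95\min(1,3h')\ge2.85\,\frac{h'}{1+h'}.
\]
Using $(1-e^{-20})^{-1}\le\frac65$ and $\int_0^hD\varrho\le\bar D$, we see that the bracket in \eqref{eq:Pi} is then at most
\[
2\bar D\Big(1-\tfrac25\big(1-e^{-20h'}\big)\Big)\le2\bar D\,\frac{1-0.14h'}{1+h'}.
\]
This gives $\Pi(1+h')\le\bar D(1-0.14h')$ and $\Pi(h')\le\frac23\bar D$. Altogether,
\begin{equation}\label{eq:kink}
\Pi(x)\le\bar D-\tfrac1{50}\dist(x,\{1,2\})\qquad\text{for all }x\in[0,2].
\end{equation}

Let $\bar x$ be the essential supremum of $X$. The density of $Y$ is positive on $(-\infty,\bar x)$. Let $\tilde S$ equal $S$ there and $1$ elsewhere. Replacing $S$ by $\tilde S$ does not change the profit of orders $x\le\bar x$, and does not increase that of the others. For a high value $v$, with $v_0:=\E[V\mid V\text{ low}]\le\delta$, we have $|v-\tilde S-(1-v_0)\omega|\le6\eps$ almost everywhere.

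Since $\gamma_2$ has bounded variation, the profit of $x$ under $\tilde S$ is therefore $(1-v_0)\Pi(x)$ plus a function with Lipschitz constant at most $C\eps$, where $C$ is absolute. By \eqref{eq:kink}, for small $\eps$ every $x\notin\{1,2\}$ is strictly worse under $\tilde S$ than the nearest point of $\{1,2\}$. Hence $X\in\{1,2\}$ almost surely at high values.

\emph{Step 3 (The threshold).} All orders are now integers, so $R$ carries no information. Let $s_j:=\int S(j-s)\varrho(s)\,ds$. Then $s_j=\E[V\mid X+Z'=j]$ whenever this event has positive probability. In particular $s_1=\bar v$, because $q_0=q_{-1}$. Let $a$ be the expected cost of one share and $a+b$ that of two. In $b=\sum_j(2q_{j-2}-q_{j-1})s_j$ the terms with $j\le0$ cancel, so
\[
b=\tfrac23s_2+\tfrac13\bar v<1 .
\]
High values above $b$ order $2$, and those below $b$ order $1$. In particular, the value $1$ orders $2$. Thus $\bar x=2$ and $s_2=\E[V\mid X=2]$. With $r:=(b-\bar v)/\eps$, we obtain the formula for $W$ and
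\[
r=\tfrac23\,\E[u\mid X=2]\le\tfrac73 .
\]
On $\{X=2\}$ we have $u\ge r$, and $u>r$ with positive probability. So $r>\frac23r$, that is, $r>0$. As $\pi$ and $\chi$ have no atoms in $(0,\frac73]$, the equation for $r$ reads
\[
(\tfrac12+\eta\alpha)\Phi_\pi(r)+\eta\beta\,\Phi_\chi(r)=0 .
\]
All assertions about $r$ now follow from \eqref{eq:Phi}.

\emph{Step 4 (The value of $H$).} Since $s_j=s_{-1}$ for $j\le-1$, we have $a=(\bar v+s_0+s_{-1})/3$. With $n_k:=\PP(X=k)$ and $m_k:=\E[V1_{\{X=k\}}]$,
\[
s_0=\frac{2m_0+2m_1+m_2}{2n_0+2n_1+n_2},\qquad s_{-1}=\frac{4m_0+2m_1+m_2}{4n_0+2n_1+n_2}.
\]
Let $\eps,\delta\to0$; the following limits are uniform in $(\ell,\alpha,\beta)$. If $r<1$, then $(n_0,n_1,n_2)\to(\frac12,\frac14,\frac14)$ and $(s_0,s_{-1})\to(\frac37,\frac3{11})$. If $r>2$, then $(n_0,n_1,n_2)\to(\frac12,\frac{15}{32},\frac1{32})$ and $(s_0,s_{-1})\to(\frac{31}{63},\frac{31}{95})$. Both limiting prices are strictly larger in the second case. Since $H=1-a+O(\eps)$, a number $d$ as in (i) exists.

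If $\alpha=\beta=0$, then $r$ determines $n_0,n_1,n_2,m_1,m_2$, while $m_0=\delta(2+\ell)/8$. For fixed $r$, the number $H$ is thus strictly decreasing in $\ell$. This proves (ii).
\end{proof}

\subsection{The first round and proof of Theorem~\ref{thm:counter}}

Fix $\eps$, $\delta$ and $d$ as in Lemma~\ref{lem:second}. Rescale $\gamma$ so that $\|\gamma'\|_{L^1}\le\frac14$, and put
\[
\ell_0(y):=\frac{\gamma(y-1)-\gamma(y)}{\gamma(y-1)+\gamma(y)},\qquad
\vartheta:=\frac12\int\frac{(\gamma(y-1)-\gamma(y))^2}{\gamma(y-1)+\gamma(y)}\,dy\in(0,1].
\]
Then $\Gamma\ell_0(1)=\vartheta=-\Gamma\ell_0(0)$. Choose $B>32/(\delta\vartheta)$, and let $Z_1/B$ have density $\gamma$. We measure first-round orders and order flows in units of $B$, so that orders lie in $[0,1]$.

Given $\theta_1=i$, the value has law $\nu(\ell_i,\alpha_i,\beta_i)$. For a small $p>0$, the types are as follows.
\begin{itemize}
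\item Two \emph{plain} types have the parameters $(\pm1,0,0)$ and probability $(1-p)/2$ each.
\item For $j\in\{1,2\}$ and $n\ge1$, two \emph{paired} types $(j,n,\pm)$ have probability $p_n:=p2^{-n}/4$ each, and the parameters
\[
\ell_{j,n}:=(-1)^j\,\frac\vartheta8\Big(1+\frac1n\Big),\qquad(\alpha,\beta)=\pm(j,1).
\]
\end{itemize}
The parameter $\ell_i$ has mean zero and never vanishes. By \eqref{eq:mean}, property (iii) of the theorem holds. The number $p$ depends only on $\gamma$ and is fixed in Step~2 below.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Suppose that there is a Kyle equilibrium. Let $\xi_i$ be the law of the first order of type $i$, and put
\[
f_i:=\gamma*\xi_i,\qquad f:=\sum_i\PP(\theta_1=i)f_i,\qquad e_j:=\sum_np_n(f_{j,n,+}-f_{j,n,-}).
\]

\emph{Step 1 (Reduction to the first round).} Since $\nu$ is affine, the law of $V$ given the first order flow $y$ is $\nu(\ell(y),\alpha(y),\beta(y))$, with the continuous functions
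\[
\ell=\frac1f\sum_i\PP(\theta_1=i)\ell_if_i,\qquad\alpha=\frac{e_1+2e_2}f,\qquad\beta=\frac{e_1+e_2}f .
\]
The expected second-round profit is continuous in the order and Borel in $(V,y)$, so it has a measurable maximiser. Hence $X_2$ must almost surely be optimal given $(V,Y_1)$. Moreover, $Z_2$ is independent of $(V,Y_1,X_2)$. So, for almost every $y$, the conditional law of $(V,X_2)$ and the function $S_2(y,\cdot)$ form an equilibrium as in Lemma~\ref{lem:second}. This defines $r(y)$ and $H(y)$. They are measurable, because $a$ and $b$ are integrals of $S_2(y,\cdot)$.

By \eqref{eq:Phi}, the continuation value of type $i$ is
\[
w_i=(\tfrac12+\eta\alpha_i)H+\eta\beta_i\eps\big(1+\psi(r)\big)\in[0,2].
\]
Every type has positive probability, so $\xi_i$ is concentrated on the maximisers of her total expected profit. By \eqref{eq:mean}, this profit divided by $B\delta/8$ is
\[
J_i(x)=x\big(\ell_i-P(x)\big)+G_i(x),\qquad P:=\Gamma\ell,\qquad G_i:=\frac8{B\delta}\,\Gamma w_i .
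\]
By \eqref{eq:Gamma}, we have $|P'|\le\frac14$ and $|G_i'|\le4/(B\delta)<\vartheta/8$. For the paired types, $G_{j,n,\pm}=G\pm F_j$, where $G$ does not depend on the type and
\[
F_j:=\frac{8\eta}{B\delta}\,\Gamma\big(jH+\eps+\eps\psi(r)\big).
\]

\emph{Step 2 (Location of the orders).} We have $\E[P(X_1)]=\E[\ell(Y_1)]=0$. So $P$ has a zero in $[0,1]$, and $|P|\le\frac14$ on this interval. For a plain type, $J_i'$ thus has the sign of $\ell_i$ throughout $[0,1]$. The type with $\ell_i=1$ orders $1$, and the other orders $0$. Whatever the paired types do, it follows that
\[
|\ell(y)-\ell_0(y)|\le\min\Big(2,\ \frac{4p\|\gamma\|_\infty}{(1-p)(\gamma(y)+\gamma(y-1))}\Big).
\]
By dominated convergence, we can fix $p$, depending only on $\gamma$, such that $P(0)\le-\vartheta/2$ and $P(1)\ge\vartheta/2$.

A paired type has $\vartheta/8<|\ell_i|\le\vartheta/4$. Hence $J_i'(0)>0$ and $J_i(1)<J_i(0)$. All her optimal orders are therefore interior and satisfy $(xP(x))'=\ell_i+G_i'(x)$. The right-hand side has the sign $(-1)^j$. Thus the orders of the families $j=1$ and $j=2$ lie in two disjoint open sets.

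\emph{Step 3 ($\beta$ vanishes identically).} Neither type of a pair prefers the order distribution of the other. Adding these two inequalities gives
\begin{equation}\label{eq:pair}
\int F_j\,d(\xi_{j,n,+}-\xi_{j,n,-})\ge0 .
\end{equation}
We sum over $n$ with the weights $p_n$. Since $\int e_j\,dy=0$, we obtain
\[
\int\big(jH+\eps\psi(r)\big)e_j\,dy\ge0,\qquad j=1,2 .
\]
Suppose that the analytic function $e_1+e_2$ is not identically zero. Then $\beta\ne0$ almost everywhere, and Lemma~\ref{lem:second}(i) gives $\psi(r)=0$ almost everywhere. Thus $\int He_j\,dy\ge0$ for both $j$, and so $\int(H-d)(e_1+e_2)\,dy\ge0$. But by the same lemma, this integrand is strictly negative almost everywhere. Hence $e_1+e_2\equiv0$.

\emph{Step 4 (Contradiction).} The Fourier transform of $\gamma$ has no zeros, so $\sum_{j,n}p_n(\xi_{j,n,+}-\xi_{j,n,-})=0$. By Step~2, the parts with $j=1$ and $j=2$ are mutually singular, so each of them vanishes. Hence $\alpha\equiv\beta\equiv0$, and \eqref{eq:pair} is an equality for all $j$ and $n$.

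Both inequalities that were added in \eqref{eq:pair} are then equalities. So the two types of each pair have a common optimal order $x_{j,n}\in(0,1)$. Their first-order conditions give
\[
F_j'(x)=0\quad\text{and}\quad(xP(x))'-G'(x)=\ell_{j,n}\qquad\text{at }x=x_{j,n}.
\]
By the second equation, the points $x_{j,n}$, $n\ge1$, are distinct. By the first, the analytic function $F_j$ is constant. Wiener's Tauberian theorem now shows that $jH+\eps\psi(r)$ is constant almost everywhere, for $j=1$ and for $j=2$. Hence so are $H$ and $\psi(r)$.

The function $\psi$ is at most two-to-one on $[1,2]$. By Lemma~\ref{lem:second}(ii), $\ell$ takes at most two values outside a null set. Being continuous, $\ell$ is constant. Then $P$ is constant, which contradicts $P(0)<0<P(1)$.
\end{proof}

\begin{remark}[Scope]\label{rem:open}
The example uses information that arrives in both rounds, different order intervals, and different noise laws with unbounded support. It rules out a multi-period existence theorem that assumes only compact order sets and absolutely continuous noise. It does not decide the case in which the same interval and the same compactly supported noise law are used in every round. Nor do our theorems decide the case of a finite information flow with a continuum of orders, Gaussian noise and no fee. There, Step~2 of Lemma~\ref{lem:exact} does not exclude a type who is indifferent between all real orders.
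\end{remark}

\appendix
\section{Appendix}

We use the Kakutani--Fan--Glicksberg fixed point theorem and the Kuratowski--Ryll-Nardzewski selection theorem as in Aliprantis and Border (2006, Corollary~17.55 and Theorem~18.13). We use Wiener's theorem in the following form (Rudin, 1991, Chapter~9): if the Fourier transform of $\gamma\in L^1$ has no zeros, $f$ is bounded and $\Gamma f\equiv0$, then $f=0$ almost everywhere. Two further known results are needed.

\begin{lemma}[Bang-bang principle]\label{lem:bang}
Let $\rho$ be a finite atomless measure, and let $C$ be a measurable, uniformly bounded correspondence with non-empty compact values in $\R^d$. Let $w$ be a measurable selection of $\conv C$, and let $f_1,\dots,f_n\in L^1(\rho)$. Then $C$ has a measurable selection $w'$ with $\int f_lw'\,d\rho=\int f_lw\,d\rho$ for all $l$.
\end{lemma}

To see this, write $w$ measurably as a convex combination of $d+1$ selections $w^k$ of $C$, and apply the theorem of Dvoretzky, Wald and Wolfowitz (1951) to the finitely many measures $f_lw^k_i\,d\rho$. See also Castaing and Valadier (1977, Chapter~IV).

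\begin{lemma}[Jankov--von Neumann]\label{lem:select}
Let $\Psi:\mathcal X\to\mathcal Y$ be a continuous map between Polish spaces, and let $\rho$ be a Borel probability on $\R^n$. Let $\phi:\R^n\to\mathcal Y$ be Borel, with values in $\Psi(\mathcal X)$ $\rho$-almost everywhere. Then there is a Borel map $\tilde\phi:\R^n\to\mathcal X$ with $\Psi\circ\tilde\phi=\phi$ $\rho$-almost everywhere.
\end{lemma}

Indeed, $\Psi$ has a universally measurable right inverse on its image (Kechris, 1995, Theorem~18.1), and its composition with $\phi$ can be made Borel by a change on a null set.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Abreu, D., Pearce, D. and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58, 1041--1063.
\item Aliprantis, C. D. and Border, K. C. (2006). \emph{Infinite Dimensional Analysis}, 3rd ed. Springer.
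\item Back, K. (1992). Insider trading in continuous time. \emph{Review of Financial Studies} 5, 387--409.
\item Castaing, C. and Valadier, M. (1977). \emph{Convex Analysis and Measurable Multifunctions}. Springer.
\item Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. \emph{Pacific Journal of Mathematics} 1, 59--74.
\item Greinecker, M., Meier, M. and Podczeck, K. (2026). Sequential equilibria in a class of infinite extensive form games. arXiv:2604.25784.
\item Harris, C., Reny, P. and Robson, A. (1995). The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization. \emph{Econometrica} 63, 507--544.
\item He, W. and Sun, Y. (2020). Dynamic games with (almost) perfect information. \emph{Theoretical Economics} 15, 811--859.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
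\item Khan, M. A., Rath, K. P. and Sun, Y. (1999). On a private information game without pure strategy equilibria. \emph{Journal of Mathematical Economics} 31, 341--359.
\item Kreps, D. M. and Wilson, R. (1982). Sequential equilibria. \emph{Econometrica} 50, 863--894.
\item K\"uhn, C. and Lorenz, C. (2023). Insider trading in discrete time Kyle games. arXiv:2312.00904.
\item Kyle, A. S. (1985). Continuous auctions and insider trading. \emph{Econometrica} 53, 1315--1335.
\item Monteiro, P. K. and Tourky, R. (2026). The one-period Kyle model has one equilibrium. arXiv:2607.23585.
\item Myerson, R. B. (1986). Multistage games with communication. \emph{Econometrica} 54, 323--358.
\item Myerson, R. B. and Reny, P. J. (2020). Perfect conditional $\eps$-equilibria of multi-stage games with infinite sets of signals and actions. \emph{Econometrica} 88, 495--531.
\item Rudin, W. (1991). \emph{Functional Analysis}, 2nd ed. McGraw-Hill.
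\item Simon, L. K. and Zame, W. R. (1990). Discontinuous games and endogenous sharing rules. \emph{Econometrica} 58, 861--872.
\item Smith, J. G. (1971). The information capacity of amplitude- and variance-constrained scalar Gaussian channels. \emph{Information and Control} 18, 203--219.
\item Sonntag, S. (2027). The price of being right: a quantitative theory of the limits of market efficiency. arXiv:2612.40434.
\end{list}

\end{document}
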